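# Regime-Blind Mean-Variance Portfolio Optimization with Fast Two-State Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regime-switching Mean-Variance (MV) strategies are often compared with strategies that see only time and current wealth. We ask how good such a *regime-blind* strategy can be. The market has one stock, a constant interest rate, known parameters and two stationary regimes, and we take the limit of fast switching. Performance is measured by $T^{-1}\log(1+\mathrm{SR}^2)$, where SR is the Sharpe ratio at the horizon $T$. We determine the best performance over all Lipschitz feedback policies, randomized or not, within a factor of $27/2$ for every choice of market parameters. On an explicit region we determine it exactly, and there the usual linear policy is asymptotically optimal. Elsewhere that policy can lose an unbounded factor, because a travelling wave of position sizes can store information about the regime in wealth itself. If the volatilities differ, such waves earn a positive Sharpe ratio even when the two nonzero risk premia average to zero. In markets with a rare, very volatile regime that pays no premium, they recover almost all of the regime-aware performance, while the linear policy recovers almost none.

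## 1 Introduction

The continuous-time MV problem with an observable Markov regime was solved by Zhou and Yin (2003). For a market without regimes, Wang and Zhou (2020) introduced the Exploratory Mean-Variance (EMV) problem, in which the investment is drawn from a distribution that depends on time and wealth. Chen, Li and Saunders (2025) combined the two in the Exploratory Mean Variance with Regime Switching (EMVRS) problem. Unlike Wu and Li (2024), who filter a hidden regime, they let the volatility depend on the regime. Their real-data study finds that EMVRS, whose policy receives a regime label, outperforms EMV, whose policy does not.

That comparison leaves open whether the gap comes from the missing label or from the linear form of the EMV policy. A richer function of time and wealth, such as a neural network, might close it. We study this question with all market parameters known, so our upper bound on performance applies to the output of any training algorithm.

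When the regime switches quickly, averaging theory suggests that a blind investor faces a Black–Scholes market with the average drift and the average variance. See Yin and Zhang (2013) for this theory, and Cotton (2026) for recent expansions in pricing problems. We show that averaging gives the optimal blind performance when the two volatilities agree, but can be wrong by an unbounded factor when they differ. The correction is governed by

$$\Lambda_{\rm vol}=\sum_{i,j=1}^2\frac{2w_iw_j\mu_i\mu_j}{\sigma_i^2+\sigma_j^2},\tag{1.1}$$

where $w_i,\mu_i,\sigma_i$ are the stationary probability, excess return and volatility of regime $i$. This quantity appears in both our upper and our lower bound.

The closest work we know concerns control with limited information. Dolgov and Hanebeck (2015) optimize linear feedback for jump systems with an unobserved mode. Tottori and Kobayashi (2022) derive forward-backward optimality equations for controllers with limited memory. Signalling through the state goes back to Witsenhausen (1968). In his two-stage problem, Mitter and Sahai (1999) showed that nonlinear control can gain an unbounded factor, and Grover, Park and Sahai (2010) found the optimal cost within a constant factor. Our results have the same form, but differ in two ways. First, the signal is carried by the diffusion coefficient of a single continuously controlled state, as in the Brownian ratchets surveyed by Reimann (2002). Second, the converse must cover oscillations on all scales, with no uniform bound on leverage or regularity. We know of no earlier bound for this policy class that improves on the regime-aware value.

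Section 2 formulates the problem and two benchmarks. Section 3 states the main results, and Section 4 constructs the wave policies. Section 5 evaluates the bounds in three markets, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Formulation

Fix $T>0$ and $w_1,w_2>0$ with $w_1+w_2=1$. The regime $\alpha_t\in\{1,2\}$ starts with law $w$ and jumps from $i$ to $j\ne i$ at rate $qw_j$. It is independent of the Brownian motion $W$. The interest rate is constant, and all amounts are discounted.

In regime $i$ the stock has excess return $\mu_i\in\mathbb R$, volatility $\sigma_i>0$ and Sharpe ratio $\rho_i=\mu_i/\sigma_i$. We label the regimes so that $\sigma_1\le\sigma_2$. For $f=(f_1,f_2)$ we write

$$\langle f\rangle=w_1f_1+w_2f_2,\qquad \Delta f=f_2-f_1 .$$

Products and quotients of such vectors are taken componentwise.

Suppose the amount held in the stock is drawn from a distribution that depends only on time $t$ and wealth $x$. Let $b(t,x)$ be its mean and $s(t,x)^2$ its second moment. The exploratory wealth equation of Chen, Li and Saunders (2025) becomes

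$$dX_t=\mu_{\alpha_t}b(t,X_t)\,dt+\sigma_{\alpha_t}s(t,X_t)\,dW_t.\tag{2.1}$$

Non-randomized policies correspond to $s=|b|$.

**Definition 2.1.** The class $\mathcal A_L$ consists of the Borel pairs $(b,s)$ that are $L$-Lipschitz in $x$ and satisfy $|b|\le s$ and $s(t,0)\le L$. A *regime-blind policy* is an element of $\mathcal A=\bigcup_{L}\mathcal A_L$.

The policy and its constant $L$ may depend on $q$ and on all market parameters. The essential restriction is the lack of memory. If $\sigma_1\ne\sigma_2$, an investor who keeps the price history can read the regime from its quadratic variation.

**Problem 2.1 (Regime-Blind MV Problem).** Given $X_0=x_0$ and $z\neq x_0$, minimize $\operatorname{Var}(X_T)$ over $\mathcal A$ subject to $\mathbb EX_T=z$.

Policies are judged by mean and variance alone, with no entropy reward. Define

$$v_q(T)=\inf_{\mathcal A}\mathbb E\big[(1-X_T)^2\big],\qquad X_0=0.$$

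The class $\mathcal A$ is invariant under affine changes of wealth. Optimizing over the scale gives

$$1-v_q(T)=\sup_{\mathcal A}\frac{(\mathbb EX_T)^2}{\mathbb EX_T^2},\tag{2.2}$$

with $0/0=0$. Put $\Lambda_q=-T^{-1}\log v_q(T)$. The best squared Sharpe ratio is then $e^{\Lambda_qT}-1$, and Problem 2.1 has value $(z-x_0)^2/(e^{\Lambda_qT}-1)$. We study the *rates*

$$\Lambda^-=\liminf_{q\to\infty}\Lambda_q,\qquad \Lambda^+=\limsup_{q\to\infty}\Lambda_q .$$

### 2.2 Two Benchmarks

If the regime is observed, the minimum of $\mathbb E(1-X_T)^2$ is $\mathbb E\exp(-\int_0^T\rho_{\alpha_t}^2dt)$ (Zhou and Yin, 2003). As $q\to\infty$, the corresponding rate tends to

$$\Lambda_{\rm RS}=\langle\rho^2\rangle .$$

The averaged market has rate

$$\Lambda_{\rm EMV}=\frac{\langle\mu\rangle^2}{\langle\sigma^2\rangle}.$$

The next proposition is standard averaging. It covers the EMV policies with bounded coefficients.

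**Proposition 2.1.** *Let $k_0=\langle\mu\rangle/\langle\sigma^2\rangle$, fix $L\ge|k_0|$, and let $X_0=0$. Then $\inf_{\mathcal A_L}\mathbb E(1-X_T)^2\to e^{-\Lambda_{\rm EMV}T}$ as $q\to\infty$. The linear policy $b=k_0(1-x)$, $s=|b|$ attains this limit.*

## 3 The Regime-Blind Mean-Variance Problem

Our main result describes what happens when the Lipschitz constant is free.

**Theorem 3.1.** *In every market of Section 2.1 and for every $T>0$,*

$$\max\Big\{\Lambda_{\rm EMV},\ \tfrac{2}{27}\Lambda_{\rm vol}\Big\}\ \le\ \Lambda^-\ \le\ \Lambda^+\ \le\ \Lambda^*:=\max\{\Lambda_{\rm EMV},\ \Lambda_{\rm vol}\}.$$

In particular, as $q\to\infty$, no family of regime-blind policies with mean $z$ has limiting variance below $(z-x_0)^2/(e^{\Lambda^*T}-1)$.

**Corollary 3.1.**

*(i) Suppose that*

$$\frac{\langle\mu/\sigma^2\rangle^2}{\langle1/\sigma^2\rangle}\le\frac{\langle\mu\rangle^2}{\langle\sigma^2\rangle},\tag{3.1}$$

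*as is the case when $\sigma_1=\sigma_2$. Then $\Lambda_q\to\Lambda_{\rm EMV}$, so the linear policy is asymptotically optimal in $\mathcal A$.*

*(ii) We have $\Lambda^+=\Lambda_{\rm RS}$ if and only if $\mu_1/\sigma_1^2=\mu_2/\sigma_2^2$.*

*(iii) If $\langle\mu\rangle=0$, then $\Lambda_{\rm EMV}=0$, whereas $\Lambda^-$ and $\Lambda^+$ lie between $\frac2{27}\Lambda_{\rm vol}$ and*

$$\Lambda_{\rm vol}=\frac{w_1^2\mu_1^2(\sigma_2^2-\sigma_1^2)^2}{\sigma_1^2\sigma_2^2(\sigma_1^2+\sigma_2^2)} .$$

**Remark 3.1.** The left side of (3.1) is the squared Sharpe ratio per unit time of an informed investor whose position is proportional to $1/\sigma_{\alpha_t}^2$. This is the volatility-managed portfolio of Moreira and Muir (2017). Nonlinear blind feedback can therefore help only if volatility management helps an informed investor.

The regime label can be almost entirely replaced by wealth.

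**Theorem 3.2.** *Suppose $\mu_2=0$. Then, for every $\sigma_2\ge\sigma_1$,*

$$\Lambda^-\ge\Big(1-\sqrt{2w_2/w_1}\Big)\Lambda_{\rm RS}.$$

**Remark 3.2.** Take $\mu_1\ne0$ in Theorem 3.2. Then $\Lambda_{\rm vol}=w_1\Lambda_{\rm RS}$, and $\Lambda_{\rm EMV}\to0$ as $\sigma_2\to\infty$. So for each $\eta>0$ there is a market with

$$\Lambda_{\rm EMV}\le\eta\Lambda_{\rm RS}\qquad\text{and}\qquad\Lambda^-\ge(1-\eta)\Lambda_{\rm RS}>0.$$

These markets also show that the coefficient $1$ of $\Lambda_{\rm vol}$ in the upper bound of Theorem 3.1 cannot be reduced.

## 4 Travelling-Wave Policies

We let a periodic pattern of position sizes travel rapidly across wealth levels. Wealth diffuses against the pattern at a speed set by the current volatility. Its phase within the pattern thus has a regime-dependent distribution, and the policy can trade on that phase.

Let $k,a$ be smooth functions on $\mathbb R$ with a common period, $a>0$ and $k^2\le a$. Put $\theta(r)=\int_0^ra$, and define periodic functions $\hat k,\hat a$ by $\hat k(\theta(r))=k(r)$ and $\hat a(\theta(r))=a(r)$. The *wave policy* is

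$$b=(1-x)\,\hat k(\Theta),\qquad s=|1-x|\sqrt{\hat a(\Theta)},\qquad \Theta=q\log|1-x|-\tfrac12q^2t,\tag{4.1}$$

with $b=s=0$ at $x=1$. It lies in $\mathcal A_L$ with $L=O(q)$, and it can be realized by the Gaussian distribution with mean $b$ and variance $s^2-b^2$.

Define

$$K_i(r)=\sigma_i^{-2}e^{-r/\sigma_i^2}\mathbf 1_{\{r\ge0\}},\qquad G_i=K_i*a,\qquad D=\frac{\int k\,\langle\mu G\rangle}{\int a},\qquad S=\frac{\int a\,\langle\sigma^2G\rangle}{\int a},\tag{4.2}$$

where the integrals in $D$ and $S$ run over one period. In the variable $r$, the phase in regime $i$ has limiting stationary density proportional to $G_i$. This is a moving average of $a$ with window $\sigma_i^2$.

**Theorem 4.1.** *Under (4.1) with $X_0=0$,*

$$\mathbb E(1-X_T)^2=\exp\{(S-2D)T+O(1/q)\}.$$

*Moreover, $\Lambda^-\ge D^2/S$. This inequality also holds for any $k\in L^2(\mathbb R)$ and nonzero $a\in L^1(\mathbb R)$ with $k^2\le a$, when the integrals in (4.2) run over $\mathbb R$.*

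For Theorem 3.1 we use a short burst of pure randomization, which separates the regimes, followed by a position proportional to $\langle\mu K\rangle$. The identity $\|\langle\mu K\rangle\|_{L^2}^2=\Lambda_{\rm vol}/2$ explains the form of (1.1).

## 5 Numerical Examples

Table 1 evaluates the formulas above; no simulation is involved. Markets A and B take their stationary probabilities, excess returns and volatilities from Tables 1 and 2 of Chen, Li and Saunders (2025). Those authors use $q=2$, and regime-dependent interest rates in B, so our rows describe fast-switching, constant-rate versions of their markets. Market C is a deliberately extreme instance of Theorem 3.2.

| Market | $w_2$ | $(\mu_1,\mu_2)$ | $(\sigma_1,\sigma_2)$ | $\Lambda_{\rm EMV}$ | Range for $\Lambda^\pm$ | $\Lambda_{\rm RS}$ |
|---|---|---|---|---|---|---|
| A | 0.5 | (0.2, −0.1) | (0.2, 0.2) | 0.0625 | 0.0625 | 0.625 |
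| B | 0.5 | (0.19, −0.25) | (0.2, 0.3) | 0.0138 | [0.0138, 0.0339] | 0.798 |
| C | 0.01 | (0.2, 0) | (0.2, 4) | 0.196 | [0.849, 0.981] | 0.990 |

*Table 1: Linear, best blind and regime-aware rates as $q\to\infty$.*

The best blind rate is exactly 10% of the regime-aware rate in A, and less than 4.3% in B. In C, nonlinear feedback raises this share from 20% to more than 85%.

## 6 Conclusion

For two rapidly switching regimes, we have located the best regime-blind rate within a universal factor, and found it exactly under (3.1). In this limit the regime label has strictly positive value unless $\mu_i/\sigma_i^2$ is the same in both regimes. However, comparison with a linear policy can greatly overstate that value.

When (3.1) fails, we have not found the exact rate, and we have not optimized the constant $2/27$. The wave policies rely on frictionless continuous trading. Upper bounds for a fixed switching rate, or for more than two regimes, are left for future work.

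## Appendix A: Proofs and Derivations

Throughout, $Y=1-X$ and $\rho_*=\max_i|\rho_i|$. We realize the regime by redrawing it independently from $w$ at the jump times of a Poisson process of rate $q$.

### A.1 Proof of Proposition 2.1

By Itô's formula, $\frac d{dt}\mathbb EY_t^2=\mathbb E\,g_{\alpha_t}(t,X_t)$ for almost every $t$, where $g_i=\sigma_i^2s^2-2\mu_i(1-x)b$. Let $h=q^{-1/2}$ and $t\ge h$. Uniformly over $\mathcal A_L$ and $q$,

$$\mathbb EX_t^2\le C,\qquad \mathbb E|X_t-X_{t-h}|^2\le Ch,\qquad |g_i(t,x)-g_i(t,x')|\le C(1+|x|+|x'|)|x-x'|.$$

Replacing $X_t$ by $X_{t-h}$ therefore costs $O(\sqrt h)$. Given the history up to $t-h$, the law of $\alpha_t$ is $w+O(e^{-qh})$. Hence

$$\tfrac d{dt}\mathbb EY_t^2=\mathbb E\langle g(t,X_t)\rangle+o(1)\ge-\Lambda_{\rm EMV}\mathbb EY_t^2+o(1),$$

where we used $b^2\le s^2$ and completed the square. Equality holds for the linear policy. The interval $[0,h]$ contributes $O(h)$, and integration finishes the proof. ∎

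### A.2 Proof of Theorem 4.1

We use the perturbed test function method (Kushner, 1984). On periodic functions of $\theta$, let $\mathcal L_i=\frac12(\sigma_i^2\hat a\,\partial_\theta^2-\partial_\theta)$. Since $\sigma_i^2G_i'+G_i=a$, every smooth periodic $\chi$ satisfies

$$2\int(\mathcal L_i\chi)(\theta(r))\,G_i\,dr=\int\Big(\sigma_i^2\frac{d}{dr}\big[\chi'(\theta(r))\big]-\chi'(\theta(r))\Big)G_i\,dr=-\int\chi'(\theta(r))\,a\,dr=0 .$$

Thus $G_i\,dr/\int a$ is the invariant probability of the elliptic operator $\mathcal L_i$ on the circle. Let $g_i=\sigma_i^2\hat a-2\mu_i\hat k$, and let $\bar g_i$ be its mean under this probability. Then $\langle\bar g\rangle=S-2D$. By the Fredholm alternative, $\mathcal L_i\chi_i=\bar g_i-g_i$ has a smooth periodic solution.

Under (4.1), $Y$ is a stochastic exponential and stays positive. For smooth periodic $h_1,h_2$, the drift of $Y_t^2h_{\alpha_t}(\Theta_t)$ in regime $i$ is $Y_t^2$ times

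$$g_ih_i+q^2\mathcal L_ih_i+q\big(\tfrac32\sigma_i^2\hat a-\mu_i\hat k\big)h_i'+q(\langle h\rangle-h_i).$$

Take $h_i=1+(\bar g_i-\langle\bar g\rangle)/q+\chi_i/q^2$. Then $h_i=1+O(1/q)$, and the displayed expression is $\langle\bar g\rangle+O(1/q)$, uniformly in $\theta$. Gronwall's inequality gives the first claim.

Replacing $(k,a)$ by $(\lambda k,\lambda^2a)$ turns $(D,S)$ into $(\lambda D,\lambda^2S)$. For $D\neq0$, the choice $\lambda=D/S$ gives $\Lambda^-\ge D^2/S$. The case $D=0$ is trivial.

Next let $k,a\in C_c^\infty(\mathbb R)$. Periodize both with a large period $P$, and add $P^{-2}$ to $a$. Because $K_i$ decays exponentially, the integrals in (4.2) converge to their counterparts on $\mathbb R$ as $P\to\infty$.

Finally, $K_i\in L^2\cap L^\infty$, so those integrals are continuous in $(k,a)\in L^2\times L^1$. Approximating $k$ in $L^2$ and $a-k^2\ge0$ in $L^1$ gives the general case. ∎

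### A.3 Proofs of the Lower Bound in Theorem 3.1 and of Theorem 3.2

Proposition 2.1 gives $\Lambda^-\ge\Lambda_{\rm EMV}$. For nonnegative $a\in L^1(\mathbb R)$,

$$\sigma_i^2\int aG_i=\iint_{r'<r}a(r)a(r')e^{-(r-r')/\sigma_i^2}\,dr'dr\le\frac12\Big(\int a\Big)^2.\tag{A.1}$$

Let $f=\langle\mu K\rangle$. Since $\int K_iK_j=1/(\sigma_i^2+\sigma_j^2)$, we have $\|f\|_2^2=\Lambda_{\rm vol}/2$. We may assume $f\ne0$. For a probability density $\varrho$ and $\lambda=1/6$, take

$$k=\sqrt\lambda\,f/\|f\|_2,\qquad a=k^2+(1-\lambda)\varrho .$$

Then $\int a=1$, and $S\le1/2$ by (A.1). Also

$$D=(1-\lambda)\int k\,(f*\varrho)+\int k\,(f*k^2).$$

As $\varrho$ concentrates at $0$, the first term tends to $(1-\lambda)\sqrt\lambda\|f\|_2$. By Young's inequality, the second is at most $\lambda^{3/2}\|f\|_2$ in absolute value. Therefore

$$\Lambda^-\ge2\lambda(1-2\lambda)^2\|f\|_2^2=\tfrac2{27}\Lambda_{\rm vol}.$$

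For Theorem 3.2, take $k=a=\mathbf 1_{[0,\sigma_1^2x]}$ with $x>0$, and put $h=1-(1-e^{-x})/x\ge1-1/x$. Direct integration and (A.1) give $D=w_1\mu_1h$ and $S\le\sigma_1^2(w_1h+w_2x/2)$. Since $\Lambda_{\rm RS}=w_1\rho_1^2$,

$$\Lambda^-\ge\Lambda_{\rm RS}\,\frac{h^2}{h+w_2x/(2w_1)}\ge\Lambda_{\rm RS}\Big(1-\frac1x-\frac{w_2x}{2w_1}\Big).$$

Choose $x=\sqrt{2w_1/w_2}$. ∎

### A.4 Proof of the Upper Bound in Theorem 3.1

We follow the idea of compensated compactness (Tartar, 1979). We first bound the squared drift pointwise, up to two quadratic terms. We then show that the forward equation gives both terms a favourable sign on average.

**Lemma A.1.** *For every $\Lambda>\Lambda^*$ there are $\beta,\gamma\ge0$ such that, for all $y\in\mathbb R^2$,*

$$\langle\mu y\rangle^2\le\Lambda\langle\sigma^2y\rangle\langle y\rangle+\beta\,\Delta y\,\Delta(\sigma^2y)-\gamma\big[\langle y\rangle\Delta(\sigma^2y)+\langle\sigma^2y\rangle\Delta y\big].\tag{A.2}$$

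**Proof.** Suppose $\sigma_1=\sigma_2$. We have $\langle\mu y\rangle=\langle\mu\rangle\langle y\rangle+w_1w_2\Delta\mu\,\Delta y$ and $\Lambda\sigma_1^2>\langle\mu\rangle^2$. So $\gamma=0$ and a large $\beta$ suffice.

Otherwise put

$$d=\sigma_2^2-\sigma_1^2,\quad \kappa=\sigma_1\sigma_2,\quad A=\langle\sigma^2\rangle,\quad B=\kappa^2\langle\sigma^{-2}\rangle,\quad u=\langle\mu\rangle,\quad c=\kappa\langle\mu/\sigma^2\rangle .$$

Then $A+B=\sigma_1^2+\sigma_2^2$, and expanding the squares shows that

$$\Lambda_{\rm EMV}=\frac{u^2}{A},\qquad\Lambda_{\rm vol}=\frac{u^2+c^2}{A+B}.\tag{A.3}$$

Write $y_i=e+\kappa g/\sigma_i^2$ with $e,g\in\mathbb R$. Then $\langle\mu y\rangle=ue+cg$. The three forms on the right of (A.2) are, in order,

$$Ae^2+Bg^2+\frac{\kappa^2+AB}{\kappa}eg,\qquad-\frac{d^2}{\kappa}eg,\qquad d\Big(e^2-g^2+\frac{B-A}{\kappa}eg\Big).$$

Take $\gamma=(\Lambda A-u^2)/d\ge0$, and put $\bar c^{\,2}=\Lambda(A+B)-u^2\ge c^2$. The right side of (A.2) becomes $u^2e^2+\bar c^{\,2}g^2+(E-\beta d^2/\kappa)eg$, where

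$$E=\frac{u^2(\kappa^2+B^2)+\bar c^{\,2}(\kappa^2+A^2)}{\kappa(A+B)}\ge2|u\bar c|\ge2uc .$$

Here we used $(\kappa^2+B^2)(\kappa^2+A^2)\ge\kappa^2(A+B)^2$. With $\beta=\kappa(E-2uc)/d^2\ge0$, the right side equals $(ue+cg)^2+(\bar c^{\,2}-c^2)g^2$. ∎

The main step concerns short horizons that still contain many regime switches.

**Lemma A.2.** *If $\delta_n\to0$ and $q_n\delta_n\to\infty$, then $\limsup_n(1-v_{q_n}(\delta_n))/\delta_n\le\Lambda^*$.*

**Proof.** Fix $\Lambda>\Lambda^*$.

*Step 1: normalization.* Rescale time to $[0,1]$ and multiply $b,s$ by $\varepsilon=\sqrt{\delta_n}$. Equation (2.1) becomes

$$dX_t=\varepsilon\mu_{\alpha_t}b\,dt+\sigma_{\alpha_t}s\,dW_t .$$

We now write $q$ for the rescaled switching rate $q_n\delta_n$, and we usually omit the index $n$. Thus $\varepsilon\to0$ and $q\to\infty$. By (2.2), it suffices to prove that every sequence of policies with $\mathbb EX_1^2=1$ satisfies

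$$\limsup_n|\mathbb EX_1|/\varepsilon\le\sqrt\Lambda .\tag{A.4}$$

For each fixed $n$, truncate $b$ and $s$ at a large level, add a small constant to $s$, and mollify both in $(t,x)$. This preserves $|b|\le s$ and the Lipschitz constant. Also replace $X_0=0$ by an independent centered Gaussian of small variance. By the usual Gronwall estimate, $X_1$ changes arbitrarily little in $L^2$.

After rescaling wealth, we may therefore assume the following. The functions $b,s$ are smooth and bounded with bounded derivatives, $\inf s>0$, $\mathbb EX_0^2\le1$ and $\mathbb EX_1^2=1$.

Let $p_i(t,\cdot)$ be the density of $X_t$ given $\alpha_t=i$. These densities solve a uniformly parabolic system with smooth coefficients and Gaussian initial data. They are therefore smooth and decay rapidly in $x$, together with their derivatives (Friedman, 1964, Chapter 9). This justifies the integrations by parts below. No constant below depends on the smoothing.

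Define

$$m_i=\tfrac12\sigma_i^2s^2p_i,\quad j_i=\mu_ibp_i,\quad p=w_1p_1+w_2p_2,\quad M=\langle m\rangle,\quad J=\langle j\rangle,\quad N=p\,\Delta m+M\,\Delta p,$$

where $\Delta p=p_2-p_1$. Define also

$$F(t,x)=\int_{-\infty}^xp,\qquad I(t,x)=\int_{-\infty}^x\Delta j,\qquad U(t,x)=\int(x-x')_+\,\Delta p(t,x')\,dx' .$$

Then $U_{xx}=\Delta p$, $|U_x|\le1$ and $U(0,\cdot)=0$. The forward equations give

$$F_t=M_x-\varepsilon J,\qquad U_t=\Delta m-\varepsilon I-qU.\tag{A.5}$$

We write $\iint$ for integration over $(0,1)\times\mathbb R$. We have $\mathbb EX_1=\varepsilon\iint J$. Lemma A.1 with $y_i=sp_i$, together with $b^2\le s^2$, gives

$$J^2\le2\Lambda Mp+2\beta\,\Delta p\,\Delta m-2\gamma N.\tag{A.6}$$

For bounded $f\in C^{1,2}$ with bounded derivatives, Itô's formula reads

$$\Big[\int pf\,dx\Big]_{t=0}^{t=1}=\iint\big(pf_t+Mf_{xx}+\varepsilon Jf_x\big).\tag{A.7}$$

*Step 2: uniform estimates.* From now on $n$ is large, and $C$ depends only on $w,\mu,\sigma$. Pointwise,

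$$|\Delta p|\le Cp,\qquad|\Delta m|\le CM,\qquad|N|\le CMp,\qquad|j_i|\le C\sqrt{Mp}.$$

Let $\Sigma(t)=2\int_0^t\!\int M=\mathbb E\int_0^t\sigma_\alpha^2s^2$. The Itô isometry gives $\Sigma(1)^{1/2}\le2+\varepsilon\rho_*\Sigma(1)^{1/2}$. Hence

$$\Sigma(1)+\iint|j_i|+\sup_t\mathbb EX_t^2\le C,\qquad\mathbb E|X_t-X_{t'}|^2\le C|\Sigma(t)-\Sigma(t')|.\tag{A.8}$$

Since $|(x-X_t)_+-x_+|\le|X_t|$, we also have $|U|\le C$.

By (A.5), $\frac d{dt}\int F(1-F)=2\int Mp-\varepsilon\int(1-2F)J$. Moreover $\int F(1-F)\,dx\le\mathbb E|X_t|$. Therefore

$$\iint Mp\le C.\tag{A.9}$$

We next prove an approximate convex ordering of the two conditional laws, in the spirit of Hajek (1985). Since $\sigma_1\le\sigma_2$ and $s$ does not depend on the regime, $\Delta m\ge\frac12\sigma_1^2s^2U_{xx}$. Put

$$R(t)=\varepsilon\int_0^te^{-q(t-t')}\|\Delta j(t',\cdot)\|_{L^1}\,dt'.$$

The bounded function $V=U+R$ satisfies $V_t+qV-\frac12\sigma_1^2s^2V_{xx}\ge0$ and $V(0,\cdot)=0$. The maximum principle and (A.8) give

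$$U\ge-R,\qquad q\int_0^1R\,dt\le C\varepsilon.\tag{A.10}$$

Taking $f=U$ in (A.7) gives $q\iint pU=\iint N-\int(pU)(1,x)\,dx+O(\varepsilon)\le C$. We have $|U|\le U+2R$ and $\int U_x^2=-\int U\Delta p$. It follows that

$$\iint p|U|+\iint U_x^2\le C/q.\tag{A.11}$$

Finally, let $t'=(t-q^{-1/2})_+$. In the formula

$$U(t,x)=\mathbb E[(x-X_t)_+\mid\alpha_t=2]-\mathbb E[(x-X_t)_+\mid\alpha_t=1],$$

replace $X_t$ by $X_{t'}$. The error is at most $C\,\mathbb E|X_t-X_{t'}|$. The resulting expression equals $e^{-q(t-t')}U(t',x)$, because a redraw in $(t',t]$ makes $\alpha_t$ independent of $X_{t'}$. It vanishes if $t'=0$. Thus

$$\|U(t,\cdot)\|_\infty\le C\big(\Sigma(t)-\Sigma(t')\big)^{1/2}+Ce^{-\sqrt q}.\tag{A.12}$$

*Step 3: limits.* Pass to a subsequence realizing the upper limit in (A.4). By (A.9), $J_n$ is bounded in $L^2$. Along a further subsequence:

- $J_n\rightharpoonup\bar J$ weakly in $L^2$;
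- $\Sigma_n\to\bar\Sigma$ pointwise, by Helly's theorem;
- the law of $X_t$ converges weakly for every rational $t$, by tightness.

Let $t$ be a continuity point of $\bar\Sigma$. By (A.8), for every sequence $t_n\to t$ the laws of $X_{t_n}$ converge weakly to the same limit. Call its distribution function $\bar F(t,\cdot)$. Considering the continuity points of $\bar F(t,\cdot)$, we find that for almost every $(t,x)$,

$$F_n(t_n,x_n)\to\bar F(t,x)\quad\text{whenever }(t_n,x_n)\to(t,x).\tag{A.13}$$

By the Cauchy–Schwarz and Chebyshev inequalities, $\iint_{|x|>\ell}|J_n|\le C/\ell$. Hence $\iint J_n\to\iint\bar J$.

*Step 4: a local inequality.* We claim that every nonnegative $\omega\in C_c^\infty((0,1)\times\mathbb R)$ satisfies

$$\iint\omega\bar J^2\le2\Lambda\liminf_n\iint\omega Mp.\tag{A.14}$$

Fix $\eta\in(0,1)$. Choose $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, whose support avoids the finitely many times at which $\bar\Sigma$ jumps by at least $\eta^2$. By (A.12) and compactness of this support,

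$$\limsup_n\ \sup_{t\in\operatorname{supp}\zeta}\|U(t,\cdot)\|_\infty\le C\eta .$$

Take $f=\zeta U^2$ in (A.7). Using (A.9) and (A.11),

$$\iint\zeta MU_x^2=\iint\zeta\,(qpU^2-UN)-\frac12\iint\zeta'pU^2+O(\varepsilon)\le C\eta+o(1).$$

Since $\iint M\le C$, the Cauchy–Schwarz inequality yields

$$\iint\zeta M(|U|+|U_x|)\le C\sqrt\eta+o(1).\tag{A.15}$$

Let $\varphi=\zeta\omega$. Below, $C_\omega$ does not depend on $\zeta$ or $\eta$. Taking $f=\varphi U$ in (A.7), and using (A.10), (A.11) and (A.15),

$$\iint\varphi N=q\iint\varphi pU-\iint\big[\varphi_tpU+M(2\varphi_xU_x+\varphi_{xx}U)\big]+O(\varepsilon)\ge-C_\omega\sqrt\eta-o(1).$$

Next differentiate the equation for $U$ in $x$, multiply by $\varphi U_x$, and integrate. By (A.11) and (A.15),

$$\iint\varphi\,\Delta p\,\Delta m=\iint\Big[\tfrac12\varphi_tU_x^2-\varphi_xU_x\Delta m-q\varphi U_x^2\Big]+O(\varepsilon)\le C_\omega\sqrt\eta+o(1).$$

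Insert these two bounds into (A.6). Weak lower semicontinuity gives

$$\iint\zeta\omega\bar J^2\le2\Lambda\liminf_n\iint\omega Mp+2(\beta+\gamma)C_\omega\sqrt\eta .$$

Let $\zeta\uparrow1$ almost everywhere, and then let $\eta\downarrow0$. This proves (A.14).

*Step 5: a Gaussian comparison.* Let $\Phi$ be the standard normal distribution function and $\psi=\Phi'\circ\Phi^{-1}$. This is the Gaussian isoperimetric function used by Bobkov (1997). It satisfies $\psi(0)=\psi(1)=0$, $\psi'=-\Phi^{-1}$ and $\psi''=-1/\psi$. Integration by parts gives a quantile pairing of the kind used by Dybvig (1988):

$$\int\psi(F(1,x))\,dx=\mathbb E\big[X_1\,\Phi^{-1}(F(1,X_1))\big]\le1 .$$

The inequality is Cauchy–Schwarz, since $\Phi^{-1}(F(1,X_1))$ is standard normal.

Let $\Omega_k=\min\{k,1/\psi\}$, and let $\psi_k\in C^2[0,1]$ solve $-\psi_k''=\Omega_k$ with zero boundary values. Green's representation shows that $0\le\psi_k\uparrow\psi$. Differentiate $\sqrt t\int\psi_k(F)\,dx$ in time using (A.5), and integrate over $(0,1)$. For fixed $k$,

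$$\iint\Big[\sqrt t\,\Omega_k(F)Mp+\frac{\psi_k(F)}{2\sqrt t}\Big]=\int\psi_k(F(1,x))\,dx+O(\varepsilon)\le1+o(1).\tag{A.16}$$

Put $H_n=\sqrt t\,\Omega_k(F_n)$. Let $H(t,x)$ be the lower limit of $H_n(t',x')$ as $n\to\infty$ and $(t',x')\to(t,x)$. The function $H$ is nonnegative and lower semicontinuous. By (A.13), it equals $\sqrt t\,\Omega_k(\bar F)$ almost everywhere.

If $\omega$ is a test function with $0\le\omega\le H$, compactness of its support gives $\sup(\omega-H_n)_+\to0$. Then (A.9) and (A.14) give

$$\iint\omega\bar J^2\le2\Lambda\liminf_n\iint H_nMp .$$

Since $H$ is a pointwise limit of such test functions, Fatou's lemma lets us replace $\omega$ by $H$. Applying Fatou's lemma also to the second term of (A.16), we obtain

$$\iint\Big[\frac{\sqrt t\,\Omega_k(\bar F)\bar J^2}{2\Lambda}+\frac{\psi_k(\bar F)}{2\sqrt t}\Big]\le1 .$$

Let $k\to\infty$ and use monotone convergence. Finiteness forces $\bar J=0$ almost everywhere on $\{\psi(\bar F)=0\}$. Elsewhere, the limiting integrand is at least $|\bar J|/\sqrt\Lambda$ by the arithmetic-geometric mean inequality. Hence $\iint|\bar J|\le\sqrt\Lambda$, which proves (A.4). ∎

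**Proof of the upper bound.** We return to the original time scale. Fix $\delta\in(0,T]$ and a policy in $\mathcal A$. Let $\tau$ be the first redraw time after $\delta$.

At time $\tau$ the new regime has law $w$ and is independent of the past. The function $v_q$ is nonincreasing, because one may stop trading, and $v_q(0)=1$. Conditioning on the past and using affine invariance gives

$$\mathbb EY_T^2\ge v_q(T-\delta)\,\mathbb EY_{\tau\wedge T}^2 .$$

Conditionally on all redraw times and regimes, $e^{\rho_*^2t}Y_t^2$ is a submartingale, since $\sigma_i^2s^2-2\mu_iYb\ge-\rho_*^2Y^2$. Also, $\tau-\delta$ is exponential with rate $q$ and independent of $Y_\delta$. Hence

$$\mathbb EY_{\tau\wedge T}^2\ge\mathbb E\big[e^{-\rho_*^2(\tau-\delta)}Y_\delta^2\big]\ge\frac q{q+\rho_*^2}\,v_q(\delta).$$

Take $\nu=\lceil\sqrt q\,\rceil$ and $\delta=T/\nu$, and iterate. By Lemma A.2,

$$v_q(T)\ge\Big(\frac q{q+\rho_*^2}\Big)^{\nu}\Big(1-\frac{(\Lambda^*+o(1))T}{\nu}\Big)^{\nu}\longrightarrow e^{-\Lambda^*T}.$$

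Thus $\Lambda^+\le\Lambda^*$. ∎

### A.5 Proof of Corollary 3.1

The identities (A.3) also hold when $\sigma_1=\sigma_2$. They express $\Lambda_{\rm vol}$ as a convex combination of $u^2/A$ and $c^2/B$, which are the two sides of (3.1). So (3.1) gives $\Lambda^*=\Lambda_{\rm EMV}$, which proves (i). Setting $u=0$ in (A.3) proves (iii).

For (ii), the Cauchy–Schwarz inequality gives $\Lambda_{\rm EMV}\le\Lambda_{\rm RS}$, with equality exactly when $\mu_1/\sigma_1^2=\mu_2/\sigma_2^2$. Furthermore,

$$\Lambda_{\rm RS}-\Lambda_{\rm vol}=w_1w_2\Big(\rho_1^2+\rho_2^2-\frac{4\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\rho_1\rho_2\Big)\ge0 .$$

This vanishes only if $\rho_1=\rho_2=0$, or if $\sigma_1=\sigma_2$ and $\rho_1=\rho_2$. In both cases $\mu_1/\sigma_1^2=\mu_2/\sigma_2^2$. Theorem 3.1 now gives (ii). ∎
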